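\documentclass[aps,pra,amsmath,amssymb,onecolumn]{revtex4}
\usepackage{bm}
\usepackage{hyperref}

\newcommand{\bF}{{\bf F}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bB}{{\bf B}}
\newcommand{\by}{{\bf y}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bfe}{{\bf e}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\cO}{{\cal O}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\im}{\operatorname{im}}

\begin{document}

\title{Quantum Data-Fitting with Row Access: The Exact Query Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many queries are needed to estimate the quality of a least-squares fit to $N$ data points when the sparse design matrix can be read by rows but not by columns, as happens for unsorted data. Fix the sparseness $s\ge2$, the condition number bound $\kappa>1$ and the additive error $\delta<1/2$, and let no data point carry more than a fraction $N^{-1/2}$ of the squared norm of the data. The quantum query complexity is then $\Theta(N^{1/2-1/(2^{k+1}-2)})$, where $k=2+\lfloor\artanh\sqrt{1-2\delta}/\artanh(1/\kappa)\rfloor$. For sufficiently flat data the classical complexity is $\Theta(N^{1-1/k})$. The logarithmic dependence on $N$ obtained by Wiebe, Braun and Lloyd (Phys.~Rev.~Lett.~{\bf 109}, 050505 (2012)) is therefore unattainable with a row oracle alone, and for such data the best speedup is less than quadratic. The lower bounds hold for $s=2$, even if the data vector is known in advance.
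\end{abstract}
\maketitle

A data set usually arrives as a list of points in no particular order. From one point it is easy to evaluate the fit functions, and so to obtain one row of the design matrix $\bF$. A column of $\bF$ is a different kind of object. It lists all the points at which one fit function is nonzero, and it is available only if the data have been sorted or indexed. When the points are exponentially many and are produced on demand by a computation, such an index need not exist.

Wiebe, Braun and Lloyd (WBL in the following) showed how to estimate the quality of a sparse least-squares fit with a number of queries that is logarithmic in the number $N$ of points~\cite{WBL}. Their model specifies an oracle for the rows of $\bF$. Their algorithm, which builds on~\cite{HHL}, simulates a Hermitian matrix containing both $\bF$ and $\bF^\dagger$, and thus uses the columns too. Later work makes access to the transpose an explicit assumption~\cite{CGJ}. Spectral approximation needs only rows, but it uses about $\sqrt{NM}$ queries for $M$ fit functions~\cite{AG}, which saves nothing if $M$ is proportional to $N$.

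Here we find the optimal cost of estimating the fit quality from rows alone, up to a constant factor, for all fixed values of the sparseness, the condition number and the error, provided that the data are not concentrated on a few points. The cost is a power of $N$. As the error decreases, the exponent jumps through the values $1/3,\,3/7,\,7/15,\ldots$, and we give the position of every jump in closed form. The positions come from an explicit fitting problem that attains the error of Chebyshev approximation exactly.

These exponents first appeared in the search for multicollisions~\cite{LZ,HSTX}. They recur in the testing of directed graphs through outgoing edges~\cite{AMSS}, where Peng and Wu estimate neighborhood statistics with $N^{1/2-\Omega(1)}$ queries~\cite{PW1}, following the classical work~\cite{CPS}. Our algorithm combines their strategy of growing small structures in stages with polynomial approximation, which Kong and Valiant used to estimate regression residuals from few samples~\cite{KV}. The closest lower bounds are those of Kayal, Magniez, Sen and Szab\'o, who obtain the multicollision exponents for testing problems of constant order $k$ by moment matching~\cite{KMSS}; see also~\cite{PW2}. For constant $k$, Lemma~2 below is a statement of the same type, and we claim no novelty for its exponent. We prove it directly, with a constant independent of $k$, so that the condition number may also grow with $N$. Encoding a parity in a weighted path that is extremal for polynomial approximation is an idea of Montanaro and Shao~\cite{MS}, who treat Hermitian matrices, for which rows and columns coincide. To our knowledge, the dependence of the row-query exponent of data fitting on the condition number and the error has not been determined before, for either quantum or classical algorithms.

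\emph{Least-squares fitting from rows}---
Let $\bF_{ij}=f_j(x_i)$ be the $N\times M$ design matrix, with any $M\le N$, and let $\by\in\mathbb{C}^N$ be the data. We assume that every row and column of $\bF$ has at most $s$ nonzero entries and that
\begin{equation}
\kappa^{-2}\openone\le\bF^\dagger\bF\le\openone,\qquad |\by|=1,\qquad \max_i|y_i|^2\le w.\label{eq:promise}
\end{equation}
The fit quality is
\begin{equation}
Q=1-\min_{\blam}|\bF\blam-\by|^2=\by^\dagger\bF(\bF^\dagger\bF)^{-1}\bF^\dagger\by .
\end{equation}
It equals the squared overlap of $\by$ with the normalized best fit, which is the number that WBL estimate by a swap test. The task is to output $Q$ within error $\delta\in(0,1/2)$ with probability at least $2/3$.

A \emph{row query} takes an index $i$, possibly in superposition, and returns the positions and values of all nonzero entries of row $i$. We treat these values as exact. An oracle that returns a single bit of a row, as in~\cite{WBL}, can be simulated by two row queries. We count only row queries, and allow free access to $\by$.

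For $\kappa>1$ define
\begin{equation}
\theta=\artanh\frac1\kappa,\qquad \delta_d=\frac{1}{2\cosh^2(d\theta)},\qquad a_k=\frac{2^{k-1}-1}{2^k-1}=\frac12-\frac1{2^{k+1}-2}.
\end{equation}
The numbers $\delta_d$ decrease strictly from $\delta_0=1/2$ to zero. There is therefore a unique integer $k\ge2$ with
\begin{equation}
\delta_{k-1}<\delta\le\delta_{k-2},\qquad\text{namely}\qquad
k=2+\left\lfloor\frac{\artanh\sqrt{1-2\delta}}{\artanh(1/\kappa)}\right\rfloor.\label{eq:k}
\end{equation}

{\flushleft\emph{Theorem 1}: Fix $s\ge2$, $\kappa>1$ and $0<\delta<1/2$, and let $k$ be given by~\eqref{eq:k}. If $k/N\le w\le N^{-1/2}$, the quantum row-query complexity of estimating $Q$ is $\Theta(N^{a_k})$. If $k/N\le w\le N^{-1+1/k}$, the randomized classical complexity is $\Theta(N^{1-1/k})$. The implied constants depend only on $s$, $\kappa$ and $\delta$.}

\medskip
For example, the first four steps for $\kappa=2$ are
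\begin{center}
\begin{tabular}{c|cccc}
error $\delta$ & $\ (3/8,\,1/2)\ $ & $\ (9/50,\,3/8]\ $ & $\ (27/392,\,9/50]\ $ & $\ (81/3362,\,27/392]$\\ \hline
quantum & $N^{1/3}$ & $N^{3/7}$ & $N^{7/15}$ & $N^{15/31}$\\
classical & $N^{1/2}$ & $N^{2/3}$ & $N^{3/4}$ & $N^{4/5}$
\end{tabular}
\end{center}
Since $2a_k>1-1/k$, the speedup is less than quadratic on every step.

The argument has three parts: an algorithm, a matching lower bound, and an extension of the lower bound to parameters that grow with $N$.

\bigskip
\emph{1. Estimating the Fit Quality from Rows}---
The algorithm replaces $Q$ by a sum of terms that involve at most $k$ rows each, and then finds a random selection of these terms.

{\flushleft\emph{Input}: An instance satisfying~\eqref{eq:promise} with $w\le N^{-1/2}$, and the constants $s$, $\kappa$ and $\delta$.}

{\flushleft\emph{Output}: A number that is within $\delta$ of $Q$ with probability at least $2/3$.}

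{\flushleft\emph{Computational Model}: Row queries to $\bF$. The data are used only by measuring $\cO(N^{a_k})$ copies of $\ket{\by}$ in the computational basis and by reading $\cO(N^{a_k})$ entries $y_i$.}

{\flushleft\emph{Query Complexity}: $\cO(N^{a_k})$.}

\medskip
\emph{Reduction to clusters}---
Let $\bG=\bF\bF^\dagger$. Its spectrum lies in $\{0\}\cup[\kappa^{-2},1]$, and $Q$ is the weight of $\by$ on the nonzero eigenvalues. The affine map $u(x)=(1+\kappa^{-2}-2x)/(1-\kappa^{-2})$ sends $[\kappa^{-2},1]$ onto $[-1,1]$ and sends $0$ to $\cosh2\theta$. The Chebyshev polynomial ${\cal T}_d$ therefore satisfies ${\cal T}_d(u(0))=\cosh(2d\theta)=1/\delta_d-1$. Put
\begin{equation}
P(x)=1-\delta_{k-1}{\cal T}_{k-1}(u(x)).
\end{equation}
Then $P(0)=\delta_{k-1}$, and $|P-1|\le\delta_{k-1}$ on $[\kappa^{-2},1]$. Hence $|Q-\by^\dagger P(\bG)\by|\le\delta_{k-1}$, and it suffices to estimate $\by^\dagger P(\bG)\by$ within the positive constant $\eta=\delta-\delta_{k-1}$.

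Call two rows adjacent if they have nonzero entries in a common column. A \emph{cluster} is a sequence $\tau=(\tau_1,\ldots,\tau_j)$ of $j\le k$ distinct rows in which each row after the first is adjacent to an earlier one. A row has fewer than $s^2$ neighbors, so it belongs to at most $\Gamma$ clusters, for a constant $\Gamma=\Gamma(k,s)$.

The number $\by^\dagger P(\bG)\by$ is a linear combination of products $y_{i_0}^*\bG_{i_0i_1}\cdots\bG_{i_{e-1}i_e}y_{i_e}$ with $e\le k-1$. In a nonzero product, the distinct indices in order of first appearance form a cluster. Collect the products belonging to each cluster, and write $w_i=|y_i|^2$. Since $|\bG_{ii'}|\le1$,
\begin{equation}
\by^\dagger P(\bG)\by=\sum_\tau g(\tau),\qquad |g(\tau)|^2=\cO\Big(w_{\tau_1}\sum_l w_{\tau_l}\Big).\label{eq:g}
\end{equation}
The value $g(\tau)$ can be computed from the rows and data entries in $\tau$.

\emph{Algorithm}---
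Choose numbers $m_1\ge m_2\ge\cdots\ge m_k\ge1$. Measure a number of copies of $\ket{\by}$ that is Poisson distributed with mean $m_1$. The counts $X_i$ of the outcomes are then independent Poisson variables with means $m_1w_i$. For $j=2,\ldots,k$, form a set $I_j$ by including each row independently with probability $m_j/m_{j-1}$. This uses no row queries. Call $\tau$ \emph{selected} if $X_{\tau_1}>0$ and $\tau_l\in I_l$ for all $l\ge2$.

First read the rows with $X_i>0$. At stage $j=2,\ldots,k$, use quantum search to find, and then read, all rows of $I_j$ that extend a selected cluster of length $j-1$. Whether a row does so can be tested with two row queries. After stage $k$ all selected clusters are known. Output the real part of
\begin{equation}
Z=\sum_\tau Z_\tau,\qquad Z_\tau=\begin{cases}\dfrac{X_{\tau_1}\,g(\tau)}{w_{\tau_1}m_{|\tau|}}&\text{if $\tau$ is selected},\\[2mm] 0&\text{otherwise.}\end{cases}
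\end{equation}

\emph{Analysis of Algorithm}---
Clusters with $w_{\tau_1}=0$ have $g(\tau)=Z_\tau=0$. For the others, the first two moments of the Poisson distribution give
\begin{equation}
\mathbb{E}Z_\tau=g(\tau),\qquad \mathbb{E}|Z_\tau|^2=\frac{|g(\tau)|^2(1+m_1w_{\tau_1})}{w_{\tau_1}m_{|\tau|}}.
\end{equation}
Variables belonging to disjoint clusters are independent, and a cluster meets at most $k\Gamma$ clusters. Moreover $\sum_\tau\sum_lw_{\tau_l}\le\Gamma$. By~\eqref{eq:g},
\begin{equation}
\operatorname{Var}Z\le k\Gamma\sum_\tau\mathbb{E}|Z_\tau|^2=\cO\left(\frac{1+m_1w}{m_k}\right).\label{eq:var}
\end{equation}

The expected number of selected clusters of length $j$ is at most $\Gamma m_j$. By Markov's inequality, the following $2k-1$ bounds hold simultaneously with probability at least $5/6$: the number of copies is at most $12km_1$, each $|I_j|$ is at most $12kNm_j/m_{j-1}$, and at most $12k\Gamma m_j$ rows are sought at stage $j$. We give each step the budget implied by these bounds. If at most $h\ge1$ out of $R$ items are marked, all of them can be found with certainty using $\cO(\sqrt{Rh})$ queries~\cite{BCWZ,GW}. The total cost is thus
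\begin{equation}
\cO\Big(m_1+\sum_{j=2}^k m_j\sqrt{N/m_{j-1}}\Big).\label{eq:cost}
\end{equation}

Take $m_j=LN^{(2^{k-j}-1)/(2^k-1)}$ with a constant $L$. Every term of~\eqref{eq:cost} is then $\cO(N^{a_k})$. For large $N$ we have $m_1w\le LN^{a_k-1/2}\le1$, so the variance is $\cO(1/L)$. If $L$ is large enough, Chebyshev's inequality gives $|Z-\mathbb{E}Z|\le\eta$ with probability at least $5/6$. The algorithm therefore succeeds with probability at least $2/3$.

A classical algorithm samples the $X_i$ from the same distribution, takes $m_j=L^jN^{1-j/k}$, and reads all of $I_2,\ldots,I_k$. This costs $\cO(N^{1-1/k})$ queries. For $w\le N^{-1+1/k}$ the variance~\eqref{eq:var} is $\cO((1+L)/L^k)$, which is again small enough for large $L$. This proves both upper bounds in Theorem~1.

\bigskip
\emph{2. A Matching Lower Bound}---
We now show that neither the degree of $P$ nor the cost of finding clusters can be reduced. In this part the parameters need not be constant.

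{\flushleft\emph{Input}: An instance satisfying~\eqref{eq:promise}, where $s\ge2$, $N\ge k$ and $w\ge k/N$.}

{\flushleft\emph{Output}: As in part 1.}

{\flushleft\emph{Computational Model}: Row queries to $\bF$, with $\by$ known in advance.}

{\flushleft\emph{Query Complexity}: Every quantum algorithm makes at least}
\begin{equation}
\lfloor N/k\rfloor^{a_k}/648\label{eq:lower}
\end{equation}
queries, and every classical algorithm makes $\Omega(\lfloor N/k\rfloor^{1-1/k})$ queries.

\medskip
\emph{An extremal chain}---
The building block is a fitting problem with $k$ points, numbered $0,\ldots,k-1$. Each point carries a sign, and the quality of the fit depends only on the product of the signs.

{\flushleft\emph{Lemma 1}: Let $k\ge2$ and $\kappa>1$. There are real $k\times(k-1)$ matrices $\bB_z$, for $z\in\{\pm1\}^k$, with at most two nonzero entries per row and column and with singular values in $[1/\kappa,1]$, such that row $p$ depends only on $z_p$. The data $(\bfe_0+\bfe_{k-1})/\sqrt2$ have fit quality $1$ if $\prod_pz_p=1$, and $1-2\delta_{k-2}$ if $\prod_pz_p=-1$.}

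\medskip
\emph{Proof}. For $k=2$ take $\bB_z=(z_0,z_1)^t/\sqrt2$. Otherwise let $d=k-2\ge1$, and for $0\le l\le d$ put
\begin{equation}
c_l=\cosh((2l-d)\theta),\qquad t_l=\tanh((2l-d)\theta),\qquad \gamma=t_d\sinh2\theta.
\end{equation}
Note that $c_0=c_d=\cosh(d\theta)$ and $t_0=-t_d$. Given real parameters $\lambda_0,\ldots,\lambda_d$, let $\xi_l=\sqrt2\lambda_l$ for $l\in\{0,d\}$ and $\xi_l=\lambda_l$ otherwise. Then $\sum_{p=1}^d(\xi_{p-1}^2+\xi_p^2)=2|\blam|^2$. Define $\bB_z$ by
\begin{equation}
2\cosh\theta\;(\bB_z\blam)_p=\begin{cases}
z_0\sqrt\gamma\,\xi_0,&p=0,\\[1mm]
\sqrt{c_{p-1}c_p}\,\left(\xi_p/c_p-z_p\,\xi_{p-1}/c_{p-1}\right),&1\le p\le d,\\[1mm]
z_{d+1}\sqrt\gamma\,\xi_d,&p=d+1.
\end{cases}
\end{equation}
This matrix is bidiagonal. The substitution $\xi_l\to z_0\cdots z_l\,\xi_l$ turns it into the matrix $\bB$ with all signs positive, except that rows $1,\ldots,d$ acquire overall signs and the last row acquires the sign $\sigma=\prod_pz_p$. The data vanish on rows $1,\ldots,d$. It thus suffices to study $\bB$ with data $(\bfe_0+\sigma\bfe_{d+1})/\sqrt2$.

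The addition formula gives $c_p/c_{p-1}=\cosh2\theta+t_{p-1}\sinh2\theta$ and $c_{p-1}/c_p=\cosh2\theta-t_p\sinh2\theta$. When the squares of rows $1,\ldots,d$ are summed, the terms containing $\sinh2\theta$ telescope to $-\gamma(\xi_0^2+\xi_d^2)$, which cancels the two end rows. Therefore
\begin{equation}
4\cosh^2\theta\,|\bB\blam|^2=\sum_{p=1}^d\left[(\xi_{p-1}^2+\xi_p^2)\cosh2\theta-2\xi_{p-1}\xi_p\right].
\end{equation}
The right side lies between $2(\cosh2\theta-1)|\blam|^2=4\sinh^2\theta\,|\blam|^2$ and $2(\cosh2\theta+1)|\blam|^2=4\cosh^2\theta\,|\blam|^2$. As $\tanh\theta=1/\kappa$, the singular values lie in $[1/\kappa,1]$.

The range of $\bB$ thus has codimension one. By telescoping, it is orthogonal to the vector $\bv$ with
\begin{equation}
v_0=-v_{d+1}=\frac1{c_0\sqrt\gamma},\qquad v_p=\frac1{\sqrt{c_{p-1}c_p}}\quad(1\le p\le d).
\end{equation}
Since $t_p-t_{p-1}=\sinh2\theta/(c_{p-1}c_p)$, we have $\sum_{p=1}^dv_p^2=2t_d^2/\gamma$. Also $v_0^2=(1-t_d^2)/\gamma$, so $|\bv|^2=2/\gamma$. The squared residual is the squared component of the data along $\bv$. It is zero for $\sigma=1$, and it is $2v_0^2/|\bv|^2=c_0^{-2}=2\delta_d$ for $\sigma=-1$. \hfill$\square$

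\medskip
\emph{Shuffling the chains}---
Let $\pi_0,\ldots,\pi_{k-1}$ be permutations of $[n]=\{1,\ldots,n\}$, and let $z_{p,b}$ be signs with $\prod_{p}z_{p,b}=\sigma$ for every $b\in[n]$. The \emph{shuffled parity problem} of order $k$ is to determine $\sigma$ from the oracle
\begin{equation}
(p,i)\mapsto\left(\pi_p(i),\,z_{p,\pi_p(i)}\right).\label{eq:oracle}
\end{equation}

{\flushleft\emph{Lemma 2}: Let $k\ge2$ and $n\ge1$. For given $\sigma$, choose the permutations and the signs uniformly subject to the constraint above. The acceptance probabilities of a $T$-query quantum algorithm for $\sigma=1$ and $\sigma=-1$ differ by at most $212\,T/n^{a_k}$. For a classical algorithm with $T\le n/2$, they differ by at most $T(2T/n)^{k-1}$.}

\medskip
The proof is given in Appendix~\ref{app:parity}. To apply it, set $n=\lfloor N/k\rfloor$ and divide $M=(k-1)n$ columns into $n$ blocks. Row $(p,i)$ of $\bF$ is row $p$ of the chain with sign $z_{p,b}$, placed in the columns of block $b=\pi_p(i)$. The remaining $N-kn$ rows are zero. The data are $(2n)^{-1/2}$ on the rows with $p\in\{0,k-1\}$, and zero elsewhere. The fit functions are then fixed functions of the abscissa $x=(p,b,z_{p,b})$, and only the list of abscissas is unknown.

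The vector $\by$ is the same for all instances, and $|y_i|^2\le1/(2n)\le k/N$. Up to the order of its rows, $\bF$ is a direct sum of $n$ chains. Lemma~1 shows that~\eqref{eq:promise} holds with $s=2$, and that
\begin{equation}
Q=1\quad\text{if }\sigma=1,\qquad Q=1-2\delta_{k-2}\quad\text{if }\sigma=-1.
\end{equation}
A row query is a query to~\eqref{eq:oracle} with the answer written in a different form. Run an estimator for $Q$ and accept if its output is at least $1-\delta$. If $\delta<\delta_{k-2}$, the two acceptance probabilities differ by at least $1/3$, and Lemma~2 gives the claimed bounds.

It remains to treat $\delta=\delta_{k-2}$, in which case $k\ge3$. For $\sigma=-1$, choose one block at random and replace its chain by the matrix with orthonormal columns $(\bfe_0-\bfe_{k-1})/\sqrt2,\bfe_1,\ldots,\bfe_{k-2}$. This block has fit quality zero, so now $Q=(1-1/n)(1-2\delta)<1-2\delta$, and the estimator accepts with probability at most $1/3$. The $n$ possible replacements affect disjoint sets of rows. By the hybrid argument~\cite{BBBV}, the replacement moves the final state by at most $2T/\sqrt n$ on average, and the acceptance probability by at most $4T/\sqrt n$. Hence $1/3\le216\,T/n^{a_k}$, which is~\eqref{eq:lower}. For a classical algorithm the corresponding change is at most $T/n$. This completes the proof of Theorem~1.

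\bigskip
\emph{3. Growing Condition Number and Precision}---
For $\kappa\ge2$ and $\delta\le1/4$, Eq.~\eqref{eq:k} gives $k=\Theta(\kappa\log(1/\delta))$. Once $k$ is about $\log_2\log_2N$, the quantity $N^{a_k}$ is within a constant factor of $\sqrt N$. Because the constant in Lemma~2 does not depend on $k$, we can show that the cost continues to grow beyond this point.

{\flushleft\emph{Theorem 2}: Let $N\ge16$ and $k_0=\lceil\log_2\log_2N\rceil$. Let $\kappa>1$ and $0<\delta<1/2$ be such that $k_0<k\le N$, and let $s\ge2$ and $w\ge k/N$. Estimating $Q$ requires}
\begin{equation}
\Omega\left(\frac{\sqrt{kN}}{\log\log N}\right)
\end{equation}
quantum row queries, with an absolute implied constant.

\medskip
\emph{Proof}. Use the construction of part 2 with chains of $k-1$ rows and $n=\lfloor N/(k-1)\rfloor$. The two values of $Q$ then differ by $2\delta_{k-3}>2\delta$. Divide the positions $p$ into $r=\lfloor(k-1)/k_0\rfloor$ groups of size $k_0$, and give any remaining positions the identity permutation and positive signs. In each group place a separate instance of the shuffled parity problem of order $k_0$. An estimate of $Q$ determines the product of the $r$ answers.

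Each instance needs $\Omega(n^{a_{k_0}})$ queries by Lemma~2, and $n^{a_{k_0}}\ge\sqrt n/2$ because $2^{k_0+1}-2\ge\log_2N$. For a partial function with Boolean output and any finite input alphabet, computing the parity of $r$ instances needs $\Omega(r)$ times as many quantum queries as computing one. This follows from the composition property and the tightness of the general adversary bound~\cite{HLS,LMRSS}. The cost is therefore $\Omega(r\sqrt n)=\Omega(\sqrt{kN}/k_0)$. \hfill$\square$

\medskip
\emph{Remark}: The results have three limitations. First, the upper bound needs some restriction on $w$. If $\delta<\delta_1$ and $w\ge1/2$, take a single chain of three rows and hide its middle row among zero rows. Learning the sign of that row takes $\Omega(\sqrt N)$ queries~\cite{BBBV}. Second, the algorithm of part 1 reads entries of $\by$. If $\by$ is available only through a limited number of copies of $\ket{\by}$, the lower bounds still hold, but we do not claim that they are attained. Third, we do not claim that the dependence on $\kappa$ and $\delta$ in Theorem~2 is optimal. None of our bounds applies when a column oracle is supplied as well.

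\appendix
\section{The Shuffled Parity Problem}\label{app:parity}
Here we prove Lemma~2. Call the set $\{0,\ldots,k-1\}\times\{b\}$ block $b$.

Consider first a classical algorithm, which we may assume never repeats a query. Until it has seen all $k$ elements of some block, the signs it sees are independent and uniform for either value of $\sigma$. Let $\cN_j$ be the number of blocks of which it has seen at least $j$ elements. A new query returns a label that is uniform among at least $n/2$ possibilities, so it increases $\cN_{j+1}$ with probability at most $2\cN_j/n$. At the end, $\cN_1\le T$ and $\mathbb{E}\cN_{j+1}\le(2T/n)\mathbb{E}\cN_j$. A block is thus completed with probability at most $T(2T/n)^{k-1}$.

The quantum proof follows the same plan. A compressed oracle~\cite{Zhandry} takes the place of the list of answers, and partially known blocks are counted as in~\cite{LZ}. The parity constraint is imposed by a restriction map, which is an instance of the transfer operators of Belovs~\cite{Belovs}. Put $x=T/n^{a_k}$. We may assume that $x\le1/4$, so that $T\le n/4$. Note also that $T/\sqrt n\le x$.

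\emph{Compressing the permutations}---
Let $\cH=L^2(S_n)$ with the uniform probability measure. Let $\cD$ have an orthonormal basis $\ket\alpha$ indexed by the partial injections of $[n]$ into itself. Let $\cH_{\le t}$ be the span of the indicator functions of the events $\pi\supseteq\alpha$ with $|\alpha|\le t$. For $i\notin\dom\beta$ put
\begin{equation}
\ket{+_\beta}=\frac1{\sqrt{n-|\beta|}}\sum_{b\notin\im\beta}\ket{\beta\cup\{i\mapsto b\}}.
\end{equation}
Let $C_i$ exchange $\ket\beta$ and $\ket{+_\beta}$ for every such $\beta$, and fix all vectors orthogonal to these. The following lemma is proved in Appendix~\ref{app:perm}.

{\flushleft\emph{Lemma 3}: For $n\ge4$ there are isometries $V,V_1,\ldots,V_n:\cH\to\cD$ with these properties. The map $V$ sends the constant function $1$ to $\ket\emptyset$. The map $V_i$ sends functions supported on $\pi(i)=b$ into the span of the $\ket\alpha$ with $\alpha(i)=b$. On $\cH_{\le n/4}$, the operator $V_i-C_iV$ has norm at most $\sqrt{2/n}$.}

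\medskip
Let $\cA$ be the space of the algorithm, and let $W_0,\ldots,W_T$ be its unitaries between queries. Let $\cZ_\sigma$ be the $L^2$ space of the uniform distribution on sign tables with all block parities equal to $\sigma$. As a function of the input, the state of the algorithm is a unit vector in $\cA\otimes\cH^{\otimes k}\otimes\cZ_\sigma$. After $t$ queries it lies in $\cH_{\le t}$ in each of the $k$ middle factors.

A \emph{database} is a tuple $D=(\alpha_0,\ldots,\alpha_{k-1})$ of partial injections. When the query register holds $(p,i)$, let $C$ apply $C_i$ to $\alpha_p$. Let $U$ write the answer $(b,z_{p,b})$ if $\alpha_p(i)=b$, and do nothing if $\alpha_p(i)$ is undefined. Any unitary determined by the answer may be used here, which covers controlled and inverse queries. The compressed query is $\tilde O=CUC$.

The isometry $V_i$ intertwines the true query at $(p,i)$ with $U$. Applying Lemma~3 before and after the query shows that $V^{\otimes k}$ intertwines the true query with $\tilde O$ up to an error $2\sqrt{2/n}$. The bound also holds for superpositions of $(p,i)$, since all operators are block diagonal in the query register. Let $\tilde\psi^\sigma$ be the final state of the algorithm run with $\tilde O$ from the empty database. Then $\tilde\psi^\sigma$ is within $2\sqrt2\,T/\sqrt n\le3x$ of the image under $V^{\otimes k}$ of the true final state.

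\emph{A process that does not depend on $\sigma$}---
Let $\cZ$ be the $L^2$ space of unconstrained uniform sign tables. It has the orthonormal basis $\chi_S=\prod_{(p,b)\in S}z_{p,b}$. Let $R_\sigma:\cZ\to\cZ_\sigma$ be restriction of functions. The vectors $R_\sigma\chi_S$ have unit norm, and $R_\sigma\chi_S$ is orthogonal to $R_\sigma\chi_{S'}$ unless the symmetric difference $S\triangle S'$ is a union of blocks. The operators $C$ and $U$ are also defined on $\cA\otimes\cD^{\otimes k}\otimes\cZ$, and they commute with $R_\sigma$.

Put $K(D)=\{(p,b):b\in\im\alpha_p\}$, and let $\cN_j(D)$ count the blocks with at least $j$ elements in $K(D)$. We regard $\cN_j$ as a diagonal operator, and write $\Pi$ for the projector onto $\cN_k=0$. Define
\begin{equation}
\cL=\operatorname{span}\{\ket a\ket D\chi_S:\ \ket a\in\cA,\ S\subseteq K(D)\},\qquad \cG=\Pi\cL.
\end{equation}
On $\cG$ the map $R_\sigma$ is an isometry. On the part of $\cL$ with $\cN_k=1$ it has norm at most $\sqrt2$, because for each $D$ the admissible sets $S$ are identified only in pairs.

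We decompose the space into orthogonal \emph{fibers}. A fiber is specified by a value $(p,i)$ of the query register and a database $D'$ that is undefined at $(p,i)$. Its databases are $\ket\perp=\ket{D'}$ and the extensions $\ket b$ of $D'$ by $\alpha_p(i)=b$. Here $b$ ranges over the set $A$ of labels not used by the $p$th component of $D'$. Only fibers with $|D'|\le T$ will occur, so $|A|\ge n/2$.

On a fiber, let $K=K(D')$ and let $E_K$ project $\cZ$ onto the span of the $\chi_S$ with $S\subseteq K$. We have
\begin{equation}
C=\openone-\ket\omega\bra\omega,\qquad \ket\omega=\ket\perp-\frac1{\sqrt{|A|}}\sum_{b\in A}\ket b,
\end{equation}
and we define
\begin{equation}
C'=\openone-\ket\omega\bra\omega\otimes E_K,\qquad O'=C'UC'.
\end{equation}
Since $\|\omega\|^2=2$, the operator $C'$ is unitary. It preserves $\cL$, because the range of $\ket\omega\bra\omega\otimes E_K$ lies in $\cL$. The operator $U$ preserves $\cL$ too, because it depends only on a sign whose label is in the database. Consequently the vectors
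\begin{equation}
\phi_0=W_0\ket0\ket\emptyset\chi_\emptyset,\qquad \phi_{t+1}=W_{t+1}\Pi O'\phi_t
\end{equation}
lie in $\cG$ and have norm at most one. They do not depend on $\sigma$. As $O'$ preserves fibers, $\phi_t$ involves databases with at most $t$ entries.

\emph{Counting partial blocks}---
On a fiber, let $A_j$ be the set of $b\in A$ whose block has exactly $j$ elements in $K$, and let $\Pi_j=\sum_{b\in A_j}\ket b\bra b$. For $1\le j\le k-1$ we have $|A_j|\le\cN_j(D')$ and $\cN_{j+1}=\cN_{j+1}(D')+\Pi_j$. Further,
\begin{equation}
\|[\Pi_j,C']\|\le\|\Pi_j\omega\|\,\|(\openone-\Pi_j)\omega\|\le\sqrt{2|A_j|/|A|}.
\end{equation}
Since $U$ commutes with $\Pi_j$, it follows that
\begin{equation}
\|[\Pi_j,O']\|\le4\sqrt{\cN_j(D')/n}.\label{eq:comm}
\end{equation}

We sum over fibers, using the Cauchy--Schwarz inequality and the fact that $\cN_j\ge\cN_j(D')$ on each fiber. This shows that $O'$ increases $\bra{\phi_t}\cN_{j+1}\ket{\phi_t}$ by at most $4\sqrt{\bra{\phi_t}\cN_j\ket{\phi_t}/n}$. Neither $\Pi$ nor $W_{t+1}$ increases it. Put $\nu_j=\max_{t\le T}\bra{\phi_t}\cN_j\ket{\phi_t}$ and $\zeta=16T^2/n$. Then $\nu_1\le T$ and $\nu_{j+1}\le\sqrt{\zeta\nu_j}$. Induction gives $\nu_j\le\zeta^{1-2^{1-j}}T^{2^{1-j}}$, and hence
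\begin{equation}
\sqrt{\zeta\nu_{k-1}}\le\zeta^{1-2^{1-k}}T^{2^{1-k}}\le16\,x^{2-2^{1-k}}\le16x.\label{eq:nu}
\end{equation}

\emph{The error of one query}---
Fix a fiber with $\cN_k(D')=0$, and put $\epsilon=\sqrt{(1+\cN_{k-1}(D'))/n}$. A vector of $\cL$ in this fiber has the form
\begin{equation}
\phi=\ket\perp\phi_\perp+\sum_{b\in A}\ket b\left(\phi_b^0+z_{p,b}\phi_b^1\right),
\end{equation}
where $\phi_\perp$, $\phi_b^0$ and $\phi_b^1$ are fixed by $E_K$. Thus
\begin{equation}
(C-C')\phi=\frac1{\sqrt{|A|}}\ket\omega\otimes\sum_{b\in A}z_{p,b}\phi_b^1.
\end{equation}
Each vector $R_\sigma z_{p,b}\phi_b^1$ has norm $\|\phi_b^1\|$, because $K$ contains no block. If $b\notin A_{k-1}$, some $(q,b)$ with $q\ne p$ lies outside $K$. The vector for this $b$ is then orthogonal to the vector for any other $b'$, since every relevant symmetric difference contains $(p,b)$ but not $(q,b)$. Applying the Cauchy--Schwarz inequality to the terms with $b\in A_{k-1}$ gives
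\begin{equation}
\|R_\sigma(C-C')\phi\|\le\sqrt{\frac{2(1+|A_{k-1}|)}{|A|}}\,\|\phi\|\le2\epsilon\|\phi\|.\label{eq:CC}
\end{equation}

Now let $\phi\in\cG$ lie in this fiber. On the fiber $\Pi=\openone-\Pi_{k-1}$, and $\Pi_{k-1}\phi=0$. Therefore
\begin{equation}
(\tilde O-\Pi O')\phi=CU(C-C')\phi+(C-C')UC'\phi+[\Pi_{k-1},O']\phi.
\end{equation}
Apply $R_\sigma$. The first two terms have norm at most $2\epsilon\|\phi\|$ each by~\eqref{eq:CC}, since $CU$ commutes with $R_\sigma$ and $UC'\phi\in\cL$. The third vector lies in the part of $\cL$ with $\cN_k=1$, so by~\eqref{eq:comm} it contributes at most $4\sqrt2\,\epsilon\|\phi\|$. The sum is at most $10\epsilon\|\phi\|$. Different fibers remain orthogonal under $R_\sigma$, and so
\begin{equation}
\|R_\sigma(\tilde O-\Pi O')\phi_t\|\le10\sqrt{(1+\nu_{k-1})/n}.
\end{equation}

We add these errors over the $T$ queries and use~\eqref{eq:nu}:
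\begin{equation}
\|\tilde\psi^\sigma-R_\sigma\phi_T\|\le\frac{10T}{\sqrt n}+\frac52\sqrt{\zeta\nu_{k-1}}\le50x.
\end{equation}
The image of the true final state is thus within $53x$ of $R_\sigma\phi_T$. Let $P_{\rm acc}$ be the accepting projector on $\cA$. Since $P_{\rm acc}\phi_T\in\cG$, we have $\|P_{\rm acc}R_\sigma\phi_T\|=\|P_{\rm acc}\phi_T\|$. Both acceptance probabilities are therefore within $106x$ of the same number $\|P_{\rm acc}\phi_T\|^2$. This proves Lemma~2. \hfill$\square$

\section{Compressing a Random Permutation}\label{app:perm}
The operators $C_i$ are those of Carolan's compressed permutation oracle~\cite{Carolan}. Carolan and Majenz proved that this oracle is sound up to order $\sqrt n$ queries, inverse queries included~\cite{CM}, and Rosmanis used the spaces $\cH_{\le t}$ earlier for a similar purpose~\cite{Rosmanis}. Lemma~3 is a forward-query form of this soundness. We prove it to keep the argument self-contained, using only Schur's lemma, the branching rule and the hook length formula~\cite{Sagan}.

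Let $e_\alpha\in\cH$ be the indicator of $\pi\supseteq\alpha$, scaled to unit norm. For $i\notin\dom\beta$,
\begin{equation}
e_\beta=\frac1{\sqrt{n-|\beta|}}\sum_{b\notin\im\beta}e_{\beta\cup\{i\mapsto b\}}.\label{eq:refine}
\end{equation}
The group $S_n\times S_n$ acts on $\cH$ and on $\cD$ by permuting the domain and the range. Under this action $\cH=\bigoplus_{\rho\vdash n}\cH^\rho$, where $\cH^\rho\cong S^\rho\otimes S^\rho$ and $S^\rho$ is the irreducible representation of shape $\rho$. Write $\rho=(n-t,\mu)$ with $\mu\vdash t$, and call $t$ the level of $\rho$.

For a set $I$ of size $\ell$, the operator $\sum_{\dom\alpha=I}\ket{e_\alpha}\bra{e_\alpha}$ averages over the permutations of the domain that fix $I$ pointwise. The sum of these operators over all $I$ of size $\ell$ is central. It therefore acts on $\cH^\rho$ as the scalar $\binom n\ell\dim(S^\rho)^{S_{n-\ell}}/\dim S^\rho$. By the branching rule this scalar vanishes for $\ell<t$. Hence $\cH^\rho$ is orthogonal to every $e_\alpha$ with $|\alpha|<t$, and $\cH_{\le n/4}$ involves only levels $t\le n/4$. For $\ell=t$ the hook length formula gives the scalar
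\begin{equation}
h(\rho)=\binom nt\frac{\dim S^\mu}{\dim S^\rho}=\prod_{j=1}^{\mu_1}\left(1+\frac{\mu'_j}{\rho_1-j+1}\right),\label{eq:hook}
\end{equation}
where $\mu'_j$ is the length of column $j$ of $\mu$.

For $\psi\in\cH^\rho$ write $\psi_\alpha=\langle e_\alpha|\psi\rangle$, and set
\begin{equation}
V\psi=h(\rho)^{-1/2}\sum_{|\alpha|=t}\psi_\alpha\ket\alpha.
\end{equation}
This map is isometric on each $\cH^\rho$. It is equivariant, so the images of different $\cH^\rho$ are orthogonal. Thus $V$ is an isometry, and $V1=\ket\emptyset$.

The functions supported on $\pi(i)=b$ form a copy of $L^2(S_{n-1})$, in which $e_{\beta\cup\{i\mapsto b\}}$ plays the role of $e_\beta$. Define $V_i$ by applying the construction for $n-1$ in each copy and then appending $i\mapsto b$ to the partial injection. This is an isometry with the required support property.

The maps $V$, $V_i$ and $C_i$ are equivariant under $S_{n-1}\times S_n$, where the first factor fixes $i$ in the domain. Under this group $\cH$ splits into the pairwise inequivalent irreducible spaces $S^{\rho^-}\otimes S^\rho$, where $\rho^-$ is $\rho$ with one box removed. Their images under $V_i-C_iV$ are orthogonal. It is therefore enough to consider a unit vector $\psi$ in one of them, with $t\le n/4$. The restriction of $\psi$ to each set $\pi(i)=b$ has type $\rho^-$. In~\eqref{eq:hook} we have $\rho_1-j\ge n-2t\ge n/2$.

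Suppose first that the box is removed from column $j$ of $\mu$. Then $\rho^-$ has level $t-1$, and
\begin{equation}
V_i\psi=h(\rho^-)^{-1/2}\sum_{|\alpha|=t,\ i\in\dom\alpha}\psi_\alpha\ket\alpha.
\end{equation}
Since $\psi_\beta=0$ for $|\beta|=t-1$, Eq.~\eqref{eq:refine} shows that this vector is orthogonal to every $\ket{+_\beta}$. It is thus fixed by $C_i$. Hence $\langle V_i\psi|C_iV\psi\rangle=\langle V_i\psi|V\psi\rangle=\sqrt{h(\rho^-)/h(\rho)}$, and
\begin{equation}
\frac{h(\rho)}{h(\rho^-)}=1+\frac1{\rho_1-j+\mu'_j}\le1+\frac2n.
\end{equation}

Suppose instead that the box is removed from the first row. Then $\rho^-$ has level $t$, so $\psi_\alpha=0$ whenever $|\alpha|=t$ and $i\in\dom\alpha$. We obtain
\begin{equation}
V_i\psi=h(\rho^-)^{-1/2}\sum_{|\alpha|=t+1,\ i\in\dom\alpha}\psi_\alpha\ket\alpha,\qquad
C_iV\psi=h(\rho)^{-1/2}\sum_{|\beta|=t,\ i\notin\dom\beta}\psi_\beta\ket{+_\beta}.
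\end{equation}
By~\eqref{eq:refine} their inner product is $\sqrt{h(\rho)/h(\rho^-)}$. Here
\begin{equation}
\ln\frac{h(\rho^-)}{h(\rho)}\le\sum_j\frac{\mu'_j}{(\rho_1-j)(\rho_1-j+1)}\le\frac{4t}{n^2}\le\frac1n.
\end{equation}

In both cases the unit vectors $V_i\psi$ and $C_iV\psi$ have inner product at least $(1+2/n)^{-1/2}\ge1-1/n$. Their distance is at most $\sqrt{2/n}$, which proves Lemma~3. \hfill$\square$

\end{document}
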